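# Which assumptions on outcome shift improve collaborative learning of the average treatment effect?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-site studies gain precision through assumptions that link the source populations to the target. Efficiency theory evaluates such an assumption when it defines a smooth model. We give a necessary and sufficient condition that applies to any assumption and to all estimators. An assumption permits a uniform improvement on the target-only estimator if and only if it is *statistically porous*: every short segment in the least favourable direction contains a proportional stretch on which a test refutes the assumption. The same condition governs all bounded symmetric bowl-shaped losses and the length of honest confidence intervals. The equivalence holds for pooled data and under limits on communication, and it is constructive. One run of a specification test on a tilted target sample yields an improved estimator. For density ratio models whose coefficients lie in an arbitrary bounded set, the condition becomes ordinary porosity of that set along the inverse propensity direction, and pooling records never creates a gain that summaries cannot provide. When the number of strata $N$ grows, the assumption that at most $K$ strata are shifted helps if and only if $K=O(\sqrt N)$.

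## 1 Introduction

Research networks allow a site to study its own patients with help from records held elsewhere. Since outcomes differ across institutions, this help depends on what one is prepared to assume about the differences.

Data fusion theory has evaluated such assumptions one model at a time. Li and Luedtke (2023) derived efficiency bounds when sites share conditional distributions. Li et al. (2025) allowed those distributions to differ by a parametric weight function. Another literature lets the data decide how much to borrow (Yang et al., 2023), or studies what is possible when the bias is bounded or unknown (Armstrong and Kolesár, 2021; Chen et al., 2021; Lin et al., 2026). A recurring finding there is that uniformly valid inference gains little unless the bias is restricted in advance.

A further difficulty is that sites can often exchange only summaries. Li and Duan (2024) developed ECO-ATE, a federated estimator of the average treatment effect under parametric weight functions. They attribute its gain to the low dimension of the weight model, and note that the gain is lost when the weights are unrestricted. This leaves open what happens between these extremes, and whether pooled records can make use of an assumption that summaries cannot.

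Consider a network that compares heart failure rates under two diabetes treatments. Its investigators may be unable to write down a weight function. They may still believe that the between-site log odds ratios are bounded, or monotone in age, or confined to a few unknown strata, or produced by a small neural network. None of these beliefs need define a smooth model. As Section 5 shows, for non-smooth models a tangent space calculation can both promise a uniform gain that does not exist and miss one that does.

In this work we characterize the assumptions that give a uniform gain. Theorem 1 covers any set of joint distributions, with regularity required only for estimation within the target site. Theorem 2 turns the characterization into geometry for density ratio models. Theorem 3 gives a sharp threshold in growing dimension, where geometry alone no longer decides.

The closest earlier result is that of Chen and Santos (2018), which builds on Hausman (1978). In regular models, they show that efficiency differences among regular estimators exist exactly when the model is locally testable. Theorem 1 is a counterpart for arbitrary models, arbitrary estimators and uniform risk. Here testability is not enough: a sign restriction is testable but gives no uniform gain. Marchand and Strawderman (2012) give sufficient conditions for a restriction to leave a minimax value unchanged, whereas the asymptotic condition in Theorem 2 is also necessary. Barletta and Dytso (2026) bound the Fisher information of finite Gaussian mixtures, which quantifies the special case of a normal mean restricted to a finite set.

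We use several existing ideas: least favourable families (Stein, 1956), risk comparison through a covariance identity (Stein, 1981), and resampling to test under a shifted distribution (Thams et al., 2023). Porosity along lines comes from analysis (Zajíček, 2005; Cohen, 2025).

## 2 Problem Setup

We write $G$ for a standard normal variable, $\mathfrak n$ for its density, and $z_\alpha$ for its upper $\alpha/2$ quantile.

The target site holds $n$ independent records $Z_i=(X_i,A_i,Y_i)\sim Q$ with binary treatment $A$. Independently, $k$ source sites hold $n$ independent bundles $W_i\sim R$. A bundle contains a fixed number of independent records from each source, so sample sizes are proportional. We write $P=(Q,R)$.

Let $\mu(a,x)=E_Q(Y\mid a,x)$ and $\pi(a\mid x)=Q(A=a\mid x)$. Under the usual causal assumptions, the target average treatment effect is $\phi(Q)=E_Q\{\mu(1,X)-\mu(0,X)\}$. Its standardized nonparametric gradient is
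$$
D_Q(z)=\frac1{\sigma_Q}\left[\frac{2a-1}{\pi(a\mid x)}\{y-\mu(a,x)\}+\mu(1,x)-\mu(0,x)-\phi(Q)\right],
$$
where $\sigma_Q$ makes $E_QD_Q^2=1$.

The target law belongs to a class $\mathcal Q$ on which $|D_Q|\le C_0$. From its own records, the target can compute an estimator $\hat\phi_0$ with influence function $\sigma_QD_Q$, and consistent estimators $\hat\sigma$ and $\hat D$. Condition S1 in Appendix A states this precisely.

An **assumption** is any nonempty set $\mathcal P$ of pairs $(Q,R)$ with $Q\in\mathcal Q$.

A **regime** $\mathcal F$ is the class of procedures that the network may run. A procedure is a sequence of randomized statistics whose value is delivered to the target. We require closure under local processing and finitely many parallel runs (Condition S2). Examples are:

- all procedures on pooled data;
- procedures in which each source sends a bounded number of real summaries once;
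- procedures with at most $r$ rounds and $O(B_n)$ bits, for a nondecreasing sequence $B_n$.

A **loss** is a bounded nondecreasing function of $|x|$ that is not almost everywhere constant. The risk of an estimator is
$$
\mathcal R_\ell(\hat\phi)=\limsup_{n\to\infty}\sup_{P\in\mathcal P}E_P\,\ell\big[\sqrt n\{\hat\phi-\phi(Q)\}/\sigma_Q\big].
$$
The target-only estimator has risk $E\ell(G)$. By asymptotic mean squared error we mean the supremum over $M$ of the risk for $\ell(x)=\min(x^2,M)$. It equals one for $\hat\phi_0$.

Finally, define the least favourable path by $dQ_u=(1+uD_Q)\,dQ$. At sample size $n$, let $E_{P,t}$ denote expectation when the target samples from $Q_{t/\sqrt n}$ and the sources still sample from $R$. To first order, this moves the treatment effect by $t$ standard errors. The resulting pair need not belong to $\mathcal P$.

## 3 Federated learning algorithm

### 3.1 Overview

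The input to the algorithm is a specification test $\omega_n\in\{0,1\}$, where 1 means rejection. We call $\mathcal P$ **refutable** in $\mathcal F$ if there are a test in $\mathcal F$ and constants $\varepsilon,L>0$ such that
$$
\liminf_{n\to\infty}\inf_{P\in\mathcal P}\left\{\frac1L\int_0^LE_{P,t}\,\omega_n\,dt-E_{P,0}\,\omega_n\right\}\ge\varepsilon. \tag{1}
$$
The test need only reject slightly more often, on average, when the target is moved along its least favourable path.

The algorithm makes this move artificially. If the test then rejects, this suggests that the target sample was already too high by chance, and the estimate is lowered. Otherwise it is raised.

### 3.2 Target site tilts its own sample

Put $n'=n-2\lceil n^{3/4}\rceil$. To **tilt by $t$**, the target fits $\hat D$ on its last $\lceil n^{3/4}\rceil$ records, called the pilot. It retains each other record independently with probability
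$$
\frac{1+u\hat D(Z_i)}{1+|u|C_0},\qquad u=t/\sqrt{n'}.
$$
It keeps the first $n'$ retained records, or its first $n'$ original records if too few are retained. The sources use their first $n'$ bundles and need not know $t$.

For a procedure $g=(g_n)$, we write $g_n^{[t]}$ for $g_{n'}$ computed on these data.

### 3.3 Sites run the test and the target corrects its estimate

The test is run once, so the estimator needs no more communication than the test.

> **Algorithm 1.** Input: a test satisfying (1).
>
> 1. The target draws $U$ with density $2(1-u)$ on $[0,1]$ and tilts its sample by $UL$.
> 2. The sites run the test, and the target records $h_n=2\omega_n^{[UL]}-1$.
> 3. With $\hat\phi_0$ and $\hat\sigma$ computed from its full original sample, the target reports
> $$\hat\phi=\hat\phi_0-\frac{4\varepsilon}{L}\,\frac{\hat\sigma}{\sqrt n}\,h_n .$$

## 4 Theoretical guarantees

We first define a property that appears much stronger than (1). We call $\mathcal P$ **statistically porous** in $\mathcal F$ if there is $\eta\in(0,1]$ with the following property. For every $\alpha>0$ and all sufficiently large $L$, some test in $\mathcal F$ satisfies:

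- **Size.** $\limsup_n\sup_{P\in\mathcal P}E_{P,0}\,\omega_n\le\alpha$.
- **Holes.** Fix any $T<\infty$. For all large $n$, every pair $P=(Q,R)$ with $Q\in\mathcal Q$, and every interval $I\subset[-T,T]$ of length $L$, there is a subinterval of $I$ of length $\eta L$ on which $E_{P,t}\,\omega_n\ge1-\alpha$.

**Theorem 1.** *Under Conditions S1 and S2, the following are equivalent for every assumption $\mathcal P$ and regime $\mathcal F$.*

1. *For some loss $\ell$, an estimator in $\mathcal F$ has $\mathcal R_\ell(\hat\phi)<E\ell(G)$.*
2. *For every loss $\ell$, an estimator in $\mathcal F$ has $\mathcal R_\ell(\hat\phi)<E\ell(G)$.*
3. *For some $\alpha\in(0,1)$, or equivalently for every such $\alpha$, an interval $\hat I$ in $\mathcal F$ satisfies*
$$
\liminf_n\inf_{P\in\mathcal P}P\{\phi(Q)\in\hat I\}\ge1-\alpha,\qquad
\limsup_n\sup_{P\in\mathcal P}E_P\frac{\sqrt n\,|\hat I|}{\sigma_Q}<2z_\alpha .
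$$
4. *$\mathcal P$ is refutable in $\mathcal F$.*
5. *$\mathcal P$ is statistically porous in $\mathcal F$.*

*If a test satisfies (1), Algorithm 1 has asymptotic mean squared error at most $1-16\varepsilon^2/L^2$.*

We call $\mathcal P$ **useful** in $\mathcal F$ when these statements hold. If it is not useful, then no method in $\mathcal F$ improves the worst-case risk under any loss, whether it relies on shrinkage, pretesting or a prior.

Because holes can be nested, the theorem has the following consequence.

**Corollary 1.** *Under Conditions S1 and S2, a finite union of assumptions that are useful in $\mathcal F$ is useful in $\mathcal F$.*

The assumptions in this union are arbitrary. Nothing is required of the estimator designed for one of them when another one holds.

We next consider the exponential tilt model of Li and Duan (2024),
$$
p_s(y\mid a,x)\propto\exp\{\beta_s^\top\xi_s(z)\}\,q(y\mid a,x),\qquad s=1,\ldots,k. \tag{2}
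$$
Let $\mathcal P(\mathcal B)$ be the assumption that (2) holds with $\beta=(\beta_s)_s\in\mathcal B$. Here $\mathcal B\subset\mathbb R^p$ is any nonempty bounded set, $Q$ ranges over $\mathcal Q$, and the source laws of $(X,A)$ range over a fixed nonempty class.

We take the bases rich enough that, for a vector $c(Q)=(c_s(Q))_s$,
$$
c_s(Q)^\top\xi_s(z)=\frac{(2a-1)y}{\pi(a\mid x)},\qquad s=1,\ldots,k. \tag{3}
$$
This holds for saturated bases. When the propensity is known, it can be arranged by adding one basis function and letting $\mathcal B$ set its coefficient to zero.

Let $\mathcal C=\{c(Q):Q\in\mathcal Q\}$. We call $\mathcal B$ **porous along $\mathcal C$** if there is $\eta>0$ such that every segment
$$
\{\beta-vc:0\le v\le r\},\qquad \beta\in\mathbb R^p,\quad c\in\mathcal C,\quad 0<r\le\eta,
$$
contains a point at distance at least $\eta r$ from $\mathcal B$.

**Theorem 2.** *Under Conditions S1–S3, the following are equivalent:*

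1. *$\mathcal P(\mathcal B)$ is useful with pooled data;*
2. *$\mathcal P(\mathcal B)$ is useful in $\mathcal F$;*
3. *$\mathcal B$ is porous along $\mathcal C$.*

The main requirement of Condition S3 is that $\mathcal F$ contain some root-$n$ consistent estimator of $\beta$. That estimator need not be efficient or asymptotically normal.

For sets described by finitely many formulas, porosity can be checked by differentiation. Let $\mathcal B_{\rm reg}$ be the set of points near which $\mathcal B$ is a $C^1$ manifold, and let $T_\beta$ be the tangent space at such a point.

**Corollary 2.** *Suppose also that $\mathcal B$ is semialgebraic, or more generally definable in an o-minimal structure on the real field. Then $\mathcal P(\mathcal B)$ is useful if and only if*
$$
\inf\{\operatorname{dist}(c,T_\beta):c\in\mathcal C,\ \beta\in\mathcal B_{\rm reg}\}>0 .
$$

Thus crossings, corners and other singular points need no separate analysis. They cannot remove a gain that is uniform over the smooth points.

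**Remark 1 (A false assumption).** Algorithm 1 moves $\hat\phi_0$ by $4\varepsilon/L$ estimated standard errors. It therefore stays root-$n$ consistent for every $Q\in\mathcal Q$, whatever the sources contain. Its asymptotic mean squared error is at most $(1+4\varepsilon/L)^2$ even when $\mathcal P$ is false.

**Remark 2 (Scope).** These results decide whether a uniform first-order gain exists. They do not give its largest possible size, and Algorithm 1 is not claimed to be minimax. Since risk is an upper limit, an assumption that is not useful may still help at some sample sizes. It may also help on a subset of $\mathcal P$, to which Theorem 1 can be applied separately.

## 5 Illustrations

### 5.1 Binary outcomes and finitely many strata

Let $Y$ be binary and let $X$ take finitely many values. Fix a small $\kappa>0$. Let $\mathcal Q$ contain all laws with stratum probabilities at least $\kappa$, with $\mu\in[\kappa,1-\kappa]$, and with $\pi$ in a given set of propensities bounded below by $\kappa$. Suppose each source gives every cell $(a,x)$ probability at least $\kappa$.

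With the saturated basis, $\beta_{s,a,x}$ is a between-site log odds ratio and
$$
c_{s,a,x}=(2a-1)/\pi(a\mid x).
$$
Condition S1 holds with the stratified difference in means. Condition S3(b) holds at $\mu\equiv1/2$. Condition S3(c) holds with empirical log odds ratios, so one table of counts per source suffices.

Any $\mathcal B$ with nonempty interior fails to be porous. Nondegenerate bounds, sign restrictions and monotonicity therefore give no uniform gain. A fixed ReLU network with parameters in a bounded box gives a semialgebraic $\mathcal B$, so Corollary 2 decides that case.

Now take one source, one stratum and $\pi=1/2$. Then $\beta=(\beta_0,\beta_1)$ and $c=(-2,2)$. Restrict $\beta$ to $[-1,1]^2$.

- The assumption $\beta_1-\beta_0\in\{2^{-j}:j\ge1\}$ is useful. So is the assumption that this difference lies in the middle-thirds Cantor set.
- The assumption $\beta_1-\beta_0\in\{1/j:j\ge1\}$ is not useful, because $[0,r]$ lies within $O(r^2)$ of that set. Yet every differentiable path holds the difference constant, so a tangent space calculation treats it as known.
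- The assumption $\beta_0\beta_1=0$ is useful. Yet its tangent directions at the origin span $\mathbb R^2$, so no regular estimator gains there.

### 5.2 Sparse shifts among many strata

Consider one source with $n$ records and $N=N_n$ strata, where $N\to\infty$ and $N\le\sqrt n$. At both sites, stratum probabilities lie in $[1/(2N),2/N]$ and treatment is assigned by a fair coin. Outcomes are binary, with probabilities in $[\kappa,1-\kappa]$ for a fixed $\kappa\in(0,1/2)$.

Let $\mathcal P_n$ assume that the two conditional outcome laws differ in at most $K=K_n\le N$ unknown strata. Risk is defined as before, with $\mathcal P_n$ in place of $\mathcal P$.

**Theorem 3.** *If $K=O(\sqrt N)$, an estimator using one message of $N$ counts from the source has asymptotic mean squared error strictly below one. Otherwise, every estimator on the pooled data has $\mathcal R_\ell(\hat\phi)\ge E\ell(G)$ for every loss.*

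The scale $\sqrt N$ is familiar from sparse detection and from rates for sparse linear functionals (Baraud, 2002; Collier et al., 2017), and the lower bound uses the second-moment method of that literature. Theorem 3 shows that a strict gain survives at $K=C\sqrt N$ for every constant $C$.

The example also shows why Theorem 1 is stated through tests. For all $K\le N/4$, a nonzero difference of two $K$-sparse shifts makes an angle of at least $45^\circ$ with $c$. The geometric holes are therefore large, but beyond order $\sqrt N$ the data cannot detect them.

# Appendix

## A Regularity conditions

Put $G_n=n^{-1/2}\sum_{i\le n}D_Q(Z_i)$.

**Condition S1 (Target site).** There is $C_0$ such that $|D_Q|\le C_0$ and $\sigma_Q\in[C_0^{-1},C_0]$ on $\mathcal Q$. There are estimators based on the target sample, with $|\hat D|\le C_0$ and $\hat\sigma\in[C_0^{-1},C_0]$, such that
$$
\sqrt n\{\hat\phi_0-\phi(Q)\}/\sigma_Q-G_n,\qquad \hat\sigma-\sigma_Q,\qquad \|\hat D-D_Q\|_{L^2(Q)}
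$$
tend to zero in probability, uniformly over $\mathcal Q$.

**Condition S2 (Regime).** The class $\mathcal F$ contains all procedures that use only target records, and is closed under the following operation.

- Fix finitely many members of $\mathcal F$. For each, fix a deterministic set of bundle indices of size comparable to $n$.
- For each member, the target builds a sample of matching size from its own records and private randomness.
- The members are run on these data. The target outputs a function of their results, its records and its randomness.

For the last condition, define $\tilde Q_u$ as follows. Its covariate law has density $1+uE_Q(D_Q\mid x)$ relative to that of $Q$. Its propensity is unchanged. Its outcome density is proportional to
$$
\exp\big[u(2a-1)y/\{\sigma_Q\pi(a\mid x)\}\big]\,q(y\mid a,x).
$$

**Condition S3 (Density ratio model).** The bases $\xi_s$ are bounded, and the source laws of $(X,A)$ are absolutely continuous with respect to the target's. For some $u_0>0$:

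(a) Equation (3) holds, and $\mathcal C$ is bounded and bounded away from zero.

(b) Each $c\in\mathcal C$ equals $c(Q)$ for some $Q$ such that $\tilde Q_u\in\mathcal Q$ for all $u\in[0,u_0]$.

(c) Some $\hat\beta\in\mathcal F$ makes $\sqrt n(\hat\beta-\beta)$ asymptotically tight under (2). This holds uniformly over target laws $\tilde Q_u$ with $Q\in\mathcal Q$ and $u\in[0,u_0]$, over the allowed source laws of $(X,A)$, and over $\beta$ within distance one of $\mathcal B$.

## B Proofs of Theorem 1 and Corollary 1

Throughout, $o(1)$ terms are uniform over the pairs $P$ under consideration and over bounded $t$. We write $D=D_Q$.

### B.1 Preliminary results

The likelihood ratio for $E_{P,t}$ against $E_{P,0}$ is $\Lambda_t=\prod_i\{1+tD(Z_i)/\sqrt n\}$. Its second moment is $(1+t^2/n)^n\le e^{t^2}$. Hence events of probability $o(1)$ at $t=0$ have probability $o(1)$ for bounded $t$.

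Since $D$ is bounded, $G_n$ converges in distribution to $G$ uniformly over $\mathcal Q$, and its exponential moments are uniformly bounded. A Taylor expansion gives $\log\Lambda_t=tG_n-t^2/2+o_p(1)$. By uniform integrability,
$$
E_P\big|\Lambda_t-e^{tG_n-t^2/2}\big|=o(1). \tag{4}
$$

**Lemma 1.** *Let $|g_n|\le1$ and $b_n(t)=E_{P,t}\,g_n$. Put $u=t/\sqrt n$ and $\zeta_u=D/(1+uD)$. If $|u|C_0\le1/2$, then*
$$
b_n'(t)=E_{P,t}\Big\{g_n\,n^{-1/2}\sum_i\zeta_u(Z_i)\Big\},\qquad |b_n''(t)|\le3 .
$$
*In particular, $b_n'(0)=E_P(g_nG_n)$.*

*Proof.* Differentiating $\Lambda_t$ gives the first formula, and also
$$
b_n''(t)=E_{P,t}\Big\{g_n\,n^{-1}\sum_{i\ne j}\zeta_u(Z_i)\zeta_u(Z_j)\Big\}.
$$
Under $Q_u$, the function $\zeta_u$ has mean zero and second moment at most 2. The normalized double sum therefore has second moment at most 8. ∎

**Lemma 2.** *Uniformly over procedures with $|g_n|\le1$ and over bounded $t$,*
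$$
E_P\big(g_n^{[t]}G_n\big)=b_{n'}'(t)+o(1).
$$

*Proof.* Let the original target sample come from $Q_{v/\sqrt n}$ with $|v|\le1$, and condition on the pilot. Extend the other records to an infinite independent sequence. With $u=t/\sqrt{n'}$, the retained records are independent, with $Q$-density proportional to $(1+u\hat D)(1+vD/\sqrt n)$. After normalization, this density is
$$
1+u(\hat D-E_Q\hat D)+vD/\sqrt n+O(1/n).
$$
Its $L^2(Q)$ distance from $1+(t+v)D/\sqrt{n'}$ is at most
$$
|u|\,\|\hat D-D\|_{L^2(Q)}+o(n^{-1/2})=o_p(n^{-1/2}).
$$
Both densities eventually exceed $1/2$, so their Hellinger distance is also $o_p(n^{-1/2})$. Their $n'$-fold products are then $o_p(1)$ apart in total variation.

The expected number of discarded records is $O(\sqrt n)=o(n^{3/4})$. The infinite extension is therefore needed only with probability $o(1)$. Averaging over the pilot gives
$$
\sup_{|v|\le1}\big|E_{P,v}\,g_n^{[t]}-b_{n'}(t+v)\big|\le e_n,\qquad e_n\to0 .
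$$
By Lemma 1, both functions of $v$ have second derivatives bounded by 3. Their derivatives at zero thus differ by at most $2e_n/v+3v$ for every $v\in(0,1]$. Take $v=\sqrt{e_n}$, and identify the first derivative by Lemma 1. ∎

Call $h\in\mathcal F$ a **certificate** if $|h_n|\le1$ and
$$
\liminf_n\inf_{P\in\mathcal P}E_P(h_nG_n)>0 .
$$
We show that each statement of Theorem 1 is equivalent to the existence of a certificate. The next lemma converts uniform dependence on $G_n$, of any shape, into such a positive covariance.

**Lemma 3.** *Let $S\in\mathcal F$ take values in a fixed finite set $F$. For $f\in F$, let $k_f$ be bounded and almost everywhere continuous, with $Ek_f(G)=0$. If*
$$
\liminf_n\inf_{P\in\mathcal P}E_P\,k_{S_n}(G_n)\ge\gamma>0,
$$
*then a certificate exists.*

*Proof.* Let $e_t(x)=e^{tx-t^2/2}-1$. The functions $e_t$, $0<t\le1$, span a dense subspace of the mean-zero functions in $L^2(\mathfrak n)$. Indeed, if a mean-zero $k$ is orthogonal to all of them, the entire function $t\mapsto E\{k(G)e^{tG}\}$ vanishes on an interval. This forces $k=0$.

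Choose $t_1,\ldots,t_d\in(0,1]$ and numbers $a_i(f)$ such that
$$
\sum_{f\in F}E\Big|k_f(G)-\sum_{i\le d}a_i(f)e_{t_i}(G)\Big|\le\gamma/2 .
$$
Weak convergence and uniform integrability give the same bound with $G_n$ in place of $G$, up to $o(1)$. Hence
$$
\sum_iE_P\{a_i(S_n)e_{t_i}(G_n)\}\ge\gamma/2-o(1).
$$
Put $b_{i,n}(t)=E_{P,t}\,a_i(S_n)$. By (4),
$$
\sum_i\{b_{i,n}(t_i)-b_{i,n}(0)\}\ge\gamma/2-o(1). \tag{5}
$$

Let $M=1+\max_{i,f}|a_i(f)|$. The target independently draws $i$ uniformly from $\{1,\ldots,d\}$ and $U$ uniformly from $[0,1]$. It sets
$$
h_n=\mathbf 1(U\le t_i)\,a_i\big(S_n^{[U]}\big)/M .
$$
This procedure is in $\mathcal F$. Lemma 2, and (5) at sample size $n'$, give
$$
E_P(h_nG_n)=\frac1{dM}\sum_i\int_0^{t_i}b_{i,n'}'(t)\,dt+o(1)\ge\frac{\gamma}{2dM}-o(1).
$$
∎

### B.2 A gain in risk gives a certificate

Suppose $\mathcal R_\ell(\hat\phi)\le E\ell(G)-\gamma$ with $\gamma>0$. For large $\lambda$, the function $\tilde\ell(x)=\inf_y\{\ell(y)+\lambda|x-y|\}$ is a Lipschitz loss with $\tilde\ell\le\ell$ and $E\tilde\ell(G)\ge E\ell(G)-\gamma/4$.

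Put $\tilde S_n=\sqrt n(\hat\phi_0-\hat\phi)/\hat\sigma$. Then
$$
\sqrt n(\hat\phi-\phi)/\hat\sigma=G_n-\tilde S_n+o_p(1).
$$
Since $\tilde\ell$ is continuous and has a limit at infinity, $\sup_x|\tilde\ell(\rho x)-\tilde\ell(x)|\to0$ as $\rho\to1$. We may therefore replace $\sigma_Q$ by $\hat\sigma$ in the risk, which gives
$$
E_P\tilde\ell(G_n-\tilde S_n)\le E\tilde\ell(G)-3\gamma/4+o(1).
$$

Clip $\tilde S_n$ to $[-M,M]$ and round it to a finite grid, obtaining $S_n$. Clipping cannot increase the loss when $|G_n|\le M$, and $P(|G_n|>M)\le M^{-2}$. For large $M$ and a fine grid,
$$
E_P\tilde\ell(G_n-S_n)\le E\tilde\ell(G)-\gamma/2+o(1).
$$

Set $k_f(x)=E\tilde\ell(G-f)-\tilde\ell(x-f)$. Anderson's inequality gives $E\tilde\ell(G-f)\ge E\tilde\ell(G)$. Thus $E_Pk_{S_n}(G_n)\ge\gamma/2-o(1)$, and Lemma 3 applies.

### B.3 A shorter interval gives a certificate

Suppose statement 3 holds for some $\alpha$, with limiting length at most $2z_\alpha-\gamma$. Let
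$$
I_n=\{x:\hat\phi_0-\hat\sigma x/\sqrt n\in\hat I\}.
$$
The interval $\hat I$ covers $\phi$ exactly when $I_n$ contains $\sqrt n(\hat\phi_0-\phi)/\hat\sigma=G_n+o_p(1)$.

Let $S_n$ be the smallest closed interval with endpoints in $\delta\mathbb Z$ that contains the $\delta$-neighbourhood of $I_n\cap[-M,M]$. Take it to be empty if this intersection is empty. It has finitely many possible values, and
$$
P(G_n\in S_n)\ge1-\alpha-M^{-2}-o(1),\qquad E_P|S_n|\le2z_\alpha-\gamma+4\delta+o(1).
$$

The integral $\int_I\{\mathfrak n(x)-\mathfrak n(z_\alpha)\}\,dx$ is largest for $I=[-z_\alpha,z_\alpha]$. Hence every interval $I$ satisfies
$$
P(G\in I)\le1-\alpha+\mathfrak n(z_\alpha)(|I|-2z_\alpha).
$$
With $k_I(x)=\mathbf 1(x\in I)-P(G\in I)$, it follows that
$$
E_Pk_{S_n}(G_n)\ge\mathfrak n(z_\alpha)(\gamma-4\delta)-M^{-2}-o(1).
$$
Take $\delta$ small and $M$ large, and apply Lemma 3.

### B.4 A certificate improves every loss and every interval

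Let $E_P(h_mG_m)\ge\varepsilon>0$ for all large $m$ and all $P\in\mathcal P$. Divide the data into $2J$ disjoint blocks of size $m=\lfloor n/(2J)\rfloor$. Let $H_n$ be the average of $h_m$ over the first $J$ blocks, using independent randomization. Define
$$
\hat\phi=\hat\phi_0-\tau\hat\sigma H_n/\sqrt n .
$$

Take any sequence of sample sizes and members of $\mathcal P$. Along a subsequence, the pair $(h_m,G_m)$ in one block converges in distribution to a pair $(h^*,G^*)$. Here $G^*$ is standard normal, $|h^*|\le1$, and $E(h^*G^*)\ge\varepsilon$ by uniform integrability.

Let $(h_j^*,G_j^*)$ be independent copies. The standardized error of $\hat\phi$ converges to $V+V'-\tau H$, where
$$
V=(2J)^{-1/2}\sum_{j\le J}G_j^*,\qquad H=J^{-1}\sum_{j\le J}h_j^*,
$$
and $V'\sim N(0,1/2)$ is independent of $(V,H)$. This limit has a density bounded by one. The risk therefore converges to $E\psi(V-\tau H)$, where $\psi(x)=E\ell(x+V')$.

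The function $\psi$ is even and has bounded derivatives of every order. Moreover,
$$
a_\ell:=E\psi''(V)=E\big[(G^2-1)\{\ell(G)-\ell(1)\}\big]>0 .
$$

Write $V=V_-+G_1^*/\sqrt{2J}$. The variable $V_-$ is symmetric and independent of $(h_1^*,G_1^*)$. Thus $E\psi'(V_-)=0$ and $E\psi''(V_-)=a_\ell+O(J^{-1/2})$. Expanding $\psi'$ about $V_-$ gives
$$
E\{\psi'(V)H\}=E\{\psi'(V)h_1^*\}\ge\frac{a_\ell\varepsilon}{\sqrt{2J}}-\frac CJ ,
$$
where $C$ depends only on $\ell$. A second expansion gives
$$
E\psi(V-\tau H)\le E\ell(G)-\tau\Big(\frac{a_\ell\varepsilon}{\sqrt{2J}}-\frac CJ\Big)+C\tau^2 .
$$
Choose $J$ large and then $\tau>0$ small. The resulting gain $\gamma>0$ does not depend on the sequence, which proves statement 2.

For statement 3, use $\ell(x)=\mathbf 1(|x|>z_\alpha)$, and reduce $\gamma$ if necessary so that $\gamma<z_\alpha$. Since the limiting densities are bounded by one, the interval $\hat\phi\pm(z_\alpha-\gamma/2)\hat\sigma/\sqrt n$ has limiting coverage at least $1-\alpha$. Its standardized expected length tends to $2z_\alpha-\gamma$.

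### B.5 A certificate gives statistical porosity

Keep $h$ as in B.4, with $\varepsilon\le1$. Its mean has slope at least $\varepsilon$ at every member of $\mathcal P$. Being bounded, it cannot keep that slope along a long segment. We construct a test that detects where the slope is small.

For large $L$, put $J=\lfloor(\varepsilon L/20)^2\rfloor$ and $m=\lfloor n'/J\rfloor$. Form $J$ disjoint blocks of size $m$ from the first $n'$ records and bundles, and fit $\hat D$ on the pilot. In block $j$, compute the certificate $h^{(j)}$ and the sum $V^{(j)}=m^{-1/2}\sum\hat D(Z_i)$. Let $\hat C$ be the empirical covariance of these $J$ pairs, with divisor $J$. Reject when $\hat C<3\varepsilon/4$.

Fix any $P=(Q,R)$ with $Q\in\mathcal Q$, and let $f(\theta)=E_{P,\theta}\,h_m$ at sample size $m$. Under $E_{P,t}$ at sample size $n$, each block has local parameter $\theta=t\sqrt{m/n}$.

Given the pilot, the pairs are independent and identically distributed, with $|h^{(j)}|\le1$ and $\operatorname{var}(V^{(j)})\le C_0^2$. Centring $V^{(j)}$ at its mean does not change $\hat C$. Therefore, conditionally on the pilot,
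$$
E\big|\hat C-\operatorname{cov}(h^{(1)},V^{(1)})\big|\le2C_0/\sqrt J .
$$
With $u=t/\sqrt n$, Lemma 1 and the Cauchy–Schwarz inequality give
$$
\big|\operatorname{cov}(h^{(1)},V^{(1)})-f'(\theta)\big|\le\|\hat D-\zeta_u\|_{L^2(Q_u)}=o_p(1).
$$
By Markov's inequality,
$$
\Pr\{|\hat C-f'(\theta)|\ge\varepsilon/4\}\le\frac{10C_0}{\varepsilon\sqrt J}+o(1). \tag{6}
$$
For all sufficiently large $L$, the first term on the right is below $\alpha$. If $P\in\mathcal P$, then $f'(0)\ge\varepsilon$, so (6) proves the size requirement.

For large $n$, an interval of length $L$ in $t$ corresponds to an interval of length at least $19/\varepsilon$ in $\theta$. Since $|f|\le1$, the mean value theorem gives a point $\theta_0$ in its initial part of length $8/\varepsilon$ with $f'(\theta_0)\le\varepsilon/4$. Since $|f''|\le3$, we have $f'\le\varepsilon/2$ on $[\theta_0,\theta_0+\varepsilon/12]$.

By (6), the test has power at least $1-\alpha$ on this subinterval. Its length in $t$ is at least $\varepsilon\sqrt J/12\ge\varepsilon^2L/480$. Thus statement 5 holds with $\eta=\varepsilon^2/480$.

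### B.6 Porosity gives refutability, and refutability gives a certificate

Under statement 5, take $\alpha=\eta/4$ and $I=[0,L]$. The average power is eventually at least $\eta(1-\alpha)\ge3\eta/4$, while the limiting size is at most $\eta/4$. Hence (1) holds.

Now assume (1), and write $b(t)=E_{P,t}\,\omega_{n'}$. For the statistic $h_n$ of Algorithm 1, Lemma 2 and integration by parts give
$$
\begin{aligned}
E_P(h_nG_n)&=4\int_0^1(1-u)\,b'(uL)\,du+o(1)\\
&=\frac4L\Big\{\int_0^1b(uL)\,du-b(0)\Big\}+o(1)\ \ge\ \frac{4\varepsilon}L-o(1).
\end{aligned}
$$
So $h$ is a certificate. Together with B.2–B.5, this proves all the equivalences.

With $\tau=4\varepsilon/L$, the standardized error of Algorithm 1 is $G_n-\tau h_n+o_p(1)$, and
$$
E_P(G_n-\tau h_n)^2=1-2\tau E_P(h_nG_n)+\tau^2\le1-\tau^2+o(1).
$$
This proves the last assertion of Theorem 1. ∎

*Proof of Corollary 1.* It suffices to treat two assumptions, with porosity constants $\eta_1$ and $\eta_2$. For large $L$, take a test for the first at length $L$ and a test for the second at length $\eta_1L$, both at level $\alpha/2$. Reject when both reject.

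The limiting size on the union is at most $\alpha/2$. Every interval of length $L$ contains a hole for the first test, and that hole contains a hole for the second. On the latter, which has length $\eta_1\eta_2L$, the combined power is at least $1-\alpha$. ∎

## C Proofs of Theorem 2 and Corollary 2

The density of $\tilde Q_u$ relative to $Q$ is $1+uD+O(u^2)$, uniformly. For $u=t/\sqrt n$ with bounded $t$, samples of size $n$ from $Q_u$ and $\tilde Q_u$ are therefore $o(1)$ apart in total variation.

If $(Q,R)$ satisfies (2) with coefficient $\beta$, then by (3) the pair $(\tilde Q_{t/\sqrt n},R)$ satisfies (2) with coefficient
$$
\beta(t)=\beta-\frac{t}{\sigma_Q\sqrt n}\,c(Q). \tag{7}
$$

**Porosity implies usefulness in $\mathcal F$.** Let $\eta$ be the porosity constant. Put $\bar c=\sup_{c\in\mathcal C}|c|$ and $\eta'=\min\{\eta/(2\bar c),1/2\}$. By Condition S3(c), choose $M$ so that the probability of $\sqrt n|\hat\beta-\beta|>M$ is eventually at most $\eta'/4$, uniformly. Reject when $\operatorname{dist}(\hat\beta,\mathcal B)>M/\sqrt n$. This test has limiting size at most $\eta'/4$.

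Take $L>4C_0M/\eta$, and apply porosity with $r=L/(\sigma_Q\sqrt n)$. Some $t_0\in[0,L]$ has $\operatorname{dist}\{\beta(t_0),\mathcal B\}\ge\eta r$. For $|t-t_0|\le\eta'L$,
$$
\operatorname{dist}\{\beta(t),\mathcal B\}\ge\eta r/2>2M/\sqrt n .
$$
The power is thus at least $1-\eta'/4-o(1)$ on a fraction at least $\eta'$ of $[0,L]$. This proves (1).

Usefulness in $\mathcal F$ implies usefulness with pooled data, so one implication remains.

**Usefulness with pooled data implies porosity.** By Theorem 1, there are $L$ and a test with limiting size at most $1/4$ and power at least $3/4$ on its holes.

Suppose $\mathcal B$ is not porous. Then there are $\beta^{(i)}$, $c^{(i)}\in\mathcal C$ and $0<r_i\le1/i$ such that the segment $\{\beta^{(i)}-vc^{(i)}:0\le v\le r_i\}$ lies within $r_i/i$ of $\mathcal B$. Choose $Q^{(i)}$ for $c^{(i)}$ by Condition S3(b). Let $R^{(i)}$ have coefficient $\beta^{(i)}$ relative to $Q^{(i)}$, and put
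$$
n_i=\big\lceil\{L/(\sigma_{Q^{(i)}}r_i)\}^2\big\rceil\to\infty .
$$

At this sample size, (7) lies on the segment for every $t\in[0,L]$. It is therefore within $r_i/i=o(n_i^{-1/2})$ of some $\beta'\in\mathcal B$. Change the source outcome laws so that their coefficient relative to $\tilde Q^{(i)}_{t/\sqrt{n_i}}$ is $\beta'$. The resulting pair belongs to $\mathcal P(\mathcal B)$.

Since the bases are bounded, each log density changes uniformly by $o(n_i^{-1/2})$. The law of the data changes by $o(1)$ in total variation. Hence the power along the path from $(Q^{(i)},R^{(i)})$ is at most $1/4+o(1)$ throughout $[0,L]$. This contradicts the existence of a hole. ∎

*Proof of Corollary 2.* Let $\beta\in\mathcal B_{\rm reg}$. As $r\to0$, the segment $\{\beta-vc:0\le v\le r\}$ lies within $\{\operatorname{dist}(c,T_\beta)+o(1)\}r$ of $\mathcal B$. Porosity with constant $\eta$ therefore forces $\operatorname{dist}(c,T_\beta)\ge\eta$.

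For the converse we use two published facts.

- The set $\mathcal B_{\rm reg}$ is definable and dense in $\mathcal B$, and its tangent map is definable. This follows from $C^1$ cell decomposition (van den Dries, 1998).
- There is $M=M(p)$ such that every definable subset of $\mathbb R^p$ splits into finitely many sets, in each of which any two points $x,y$ are joined by a curve in that set of length at most $M|x-y|$ (Kurdyka and Parusiński, 2006).

Let $\theta=\inf\operatorname{dist}(c/|c|,T_\beta)\in(0,1]$. Split $\mathcal B_{\rm reg}$ into finitely many definable sets, on each of which the orthogonal projection onto $T_\beta$ stays within $\theta/(2M)$, in operator norm, of one of its values $\Pi$. Split these sets further by the second fact, and let $E$ be one resulting piece.

The velocity of a rectifiable curve in $E$, parametrized by arc length, is tangent to $\mathcal B$ almost everywhere. Integrating it gives
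$$
|(I-\Pi)(x-y)|\le(\theta/2)|x-y|,\qquad x,y\in E .
$$
Suppose both endpoints of a segment with displacement $rc$ are within $\eta r$ of $E$. Then
$$
\theta r|c|-2\eta r\le(\theta/2)(r|c|+2\eta r),
$$
so $\eta\ge\theta|c|/6$. Since $\mathcal C$ is bounded away from zero, $E$ is porous along $\mathcal C$.

A point of a segment at distance $\eta r$ from one set lies in a proportional subsegment at distance at least $\eta r/2$ from that set. Applying the porosity of a second set to this subsegment shows that finite unions remain porous. Thus $\mathcal B_{\rm reg}$ is porous, and by density so is $\mathcal B$. Theorem 2 completes the proof. ∎

## D Proof of Theorem 3

**Upper bound.** Suppose $K\le C\sqrt N$. Since $N\le\sqrt n$, with probability tending to one every cell count is $1+o(1)$ times its expectation, both in the full sample and in the pilot. Thus the plug-in estimators $\hat D$ and $\hat\sigma$ are consistent.

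The stratified difference in means differs from its linear expansion by
$$
n^{-1}\sum_i(2A_i-1)\{\hat\pi(A_i\mid X_i)^{-1}-2\}\{Y_i-\mu(A_i,X_i)\}.
$$
Given the covariates and treatments, this has mean zero and variance $o_p(1/n)$. So Condition S1 holds along the sequence of models. Lemma 2 and the risk bound in B.6 then apply unchanged, and it suffices to verify (1) at sample size $n'$.

In each stratum, take the first $m=\lfloor n'/(8N)\rfloor$ treated records at each site. These are all available with probability $1-o(1)$, and we condition on covariates and treatments for which they are. Let $\Delta_x$ be the sign of the target success count minus the source success count. Put $T_n=N^{-1/2}\sum_x\Delta_x$.

The $\Delta_x$ are independent, so $\operatorname{var}(T_n)\le1$. At $t=0$, an unshifted stratum has $E\Delta_x=0$ by symmetry. Hence $ET_n\le C$.

For $u=t/\sqrt{n'}$, the target's treated success probability increases by
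$$
\frac{2u\,\mu(1,x)\{1-\mu(1,x)\}}{\sigma_Q\{1+uE_Q(D\mid A=1,x)\}},
$$
which lies between two positive multiples of $u$.

For independent binomial counts $B\sim\mathrm{Bin}(m,p_1)$ and $B^*\sim\mathrm{Bin}(m,p_2)$,
$$
\frac{\partial}{\partial p_1}E\operatorname{sign}(B-B^*)\ge m\Pr\{\mathrm{Bin}(m-1,p_1)=B^*\}.
$$
By the binomial local limit theorem, the right side is at least a constant times $\sqrt m$ when $|p_1-p_2|\le m^{-1/2}$ and $p_2\in[\kappa,1-\kappa]$. Since $N\to\infty$, this range eventually covers any bounded set of $t\ge0$.

Each unshifted stratum therefore has $E\Delta_x\ge c_1t/\sqrt N$, where $c_1>0$ depends only on $\kappa$. It follows that $ET_n\ge c_1t/2-C$ for large $n$.

Reject when $T_n>C+4$, and put $t_0=(4C+16)/c_1$. By Chebyshev's inequality, the size is at most $1/16+o(1)$ and the power on $[t_0,2t_0]$ is at least $15/16-o(1)$. Thus (1) holds with $L=2t_0$ and $\varepsilon=1/3$.

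**Lower bound.** Pass to a subsequence with $K/\sqrt N\to\infty$. Let $Q=R$ have uniform strata and $\mu\equiv1/2$. Then $D=(2a-1)(2y-1)$, $\phi(Q_u)=u$ and $\sigma_{Q_u}\le1$.

Fix $t$, and put $u=t/\sqrt n$ and $\rho=K/(2N)$. Independently for each stratum, draw
$$
\theta_x=\begin{cases}u&\text{with probability }1-\rho,\\ -u(1-\rho)/\rho&\text{with probability }\rho.\end{cases}
$$
Let $R_\theta$ have density $1+\theta_xD$ relative to $R$. Since $u/\rho\to0$ and $K\to\infty$, the pair $(Q_u,R_\theta)$ belongs to $\mathcal P_n$ with probability tending to one.

Let $\theta'$ be an independent copy, and put $V_x=n\theta_x\theta_x'/N$. Then
$$
EV_x=0,\qquad |V_x|\le4t^2N/K^2\to0,\qquad EV_x^2\le4t^4/K^2 .
$$
The likelihood ratio of the mixture $E_\theta R_\theta^n$ against $R^n$ has second moment
$$
E\Big(1+N^{-1}\sum_x\theta_x\theta_x'\Big)^n\le\prod_xEe^{V_x}\le\exp(4t^4N/K^2)\to1 .
$$
The mixture is therefore $o(1)$ from $R^n$ in total variation. For each fixed $t$, the maximum risk of any estimator over $\mathcal P_n$ is thus at least its risk at $(Q_{t/\sqrt n},R)$, less $o(1)$.

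In the family $(Q_u,R)$, the signs $D(Z_i)$ are sufficient. They form a Bernoulli experiment with mean $u$ and unit information at zero. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that the supremum, over finite sets of $t$, of the lower limit of the maximum risk over that set is at least $E\ell(G)$. This proves the claim. ∎
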